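# Improving on the maximum likelihood estimator of a bounded multivariate mean without knowing the variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $\theta$ under squared error loss from one observation $X=\theta+Z$ in $\mathbb R^p$, $p\ge2$, when $\|\theta\|\le m$ with $m$ known and the spherically symmetric law of $Z$ is unknown. We give a closed-form estimator that improves on the projection $\delta_{\rm mle}$ for every such $(m,p)$ and every such law. It is admissible in the model $X\sim N_p(\theta,\sigma^2I_p)$ with $\sigma$ unknown. For $p\ge4$, its risk on the boundary sphere is within a factor $(p+3)/(p-3)$ of the minimax risk over that sphere for a known error law. For normal errors with $m=d\sigma\sqrt p$ and $p\to\infty$, we determine the smallest worst-case risk ratio to $\delta_{\rm mle}$ among estimators that are no worse than $\delta_{\rm mle}$ at any variance. A second explicit estimator, also free of $\sigma$, attains this value for all $d$ at once. The value equals the known-variance optimum for $d$ up to about $0.96$, and equals one for $d\ge1$.

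*AMS 2020 subject classifications.* 62C15, 62C20, 62F30, 62H12.

*Keywords and phrases:* Restricted parameters, unknown variance, spherical symmetry, dominance, admissibility, maximum likelihood, inversion, asymptotic analysis.

## 1 Introduction

Suppose that we observe $X=\theta+Z$ in $\mathbb R^p$, $p\ge2$, where $Z$ is spherically symmetric and $\theta$ belongs to $\Theta(m)=\{\theta:\|\theta\|\le m\}$. The loss is $\|\delta-\theta\|^2$. The bound $m$ is known, the law of $Z$ is not, and no separate estimate of scale is observed. The leading case is $X\sim N_p(\theta,\sigma^2I_p)$ with $\sigma$ unknown. Whatever the value of $\sigma$, the likelihood is then maximized by $\delta_{\rm mle}(x)=(m\wedge\|x\|)x/\|x\|$.

One attraction of $\delta_{\rm mle}$ is that it can be computed without $\sigma$. Its usual competitors cannot. These include the Bayes estimators of Marchand and Perron [13] and Fourdrinier and Marchand [6], and the truncated linear estimators of Kortbi and Marchand [9]. The following known results, from [13] and [9], serve as our benchmark.

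**Theorem 1.1.** *Let $X\sim N_p(\theta,\sigma^2I_p)$ with $\sigma$ known.*

**(a)** *The Bayes estimator for the uniform prior on the boundary of $\Theta(m)$ dominates $\delta_{\rm mle}$ when $m\le\sigma\sqrt p$.*

**(b)** *Let $m=d\sigma\sqrt p$, $\|\theta\|=c\sigma\sqrt p$ and $p\to\infty$. The ratio of the risk of the truncated linear minimax estimator to that of $\delta_{\rm mle}$ has a limit. This limit is largest at $c=d$, where it equals*
$$\Lambda_0(d)=\frac12\Big(1+\frac d{\sqrt{1+d^2}}\Big).$$

Kortbi and Marchand [9] raise three questions: by how much $\delta_{\rm mle}$ can be improved, which priors yield improvements for all $(m,p)$, and what can be done when $\sigma$ is unknown. We treat the first two in the setting of the third.

The closest earlier work concerns different problems. Kubokawa [11] and Kortbi and Marchand [10] allow an unknown variance, but they bound $\|\theta\|/\sigma$ and observe an independent estimate of $\sigma^2$. Marchand and Perron [14] treat spherical errors with a specified density. The shrinkage estimators of [5] and [7] are valid for all spherical laws, for a subspace or a cone, and they read the scale from a residual vector. Here the scale will be read from the distance between $X$ and the parameter space.

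Put $P_p(w)=48+12(p+2)w+p(p+2)w^2$. Our main estimator is $\delta_*(x)=x$ for $\|x\|\le m$, and
$$\delta_*(x)=\frac{P_{p+2}(w)}{P_p(w)}\,\frac{m^2x}{\|x\|^2},\qquad w=\frac{\|x\|^2}{m^2}-1,\qquad\text{for }\|x\|>m.\tag{1.1}$$
Outside the ball, it is the inversion of $x$ in the boundary sphere, multiplied by a factor between $1$ and $1+4/p$. It is also a generalized Bayes rule there.

We show that $\delta_*$ improves on $\delta_{\rm mle}$ for all $m>0$, all $p\ge2$ and all spherical laws (Theorem 3.1). On the boundary, and for $p\ge4$, knowing the error law cannot reduce its maximum risk by more than a factor $(p+3)/(p-3)$ (Theorem 3.2). In the normal model with $\sigma$ unknown, $\delta_*$ is admissible (Theorem 3.3).

We then find the exact degree of improvement in the asymptotic framework of Theorem 1.1(b). Among estimators that are no worse than $\delta_{\rm mle}$ at any variance, the smallest limiting worst-case risk ratio is
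$$\Lambda(d)=\max\big\{\Lambda_0(d),\ (2(d\wedge1)-1)_+^2\big\}.\tag{1.2}$$
One estimator, free of $\sigma$, attains it for every $d$ (Theorem 3.4). The admissible estimator $\delta_*$ attains it except for $d$ between about $0.915$ and $1$.

Section 2 derives a lower estimate for risk differences that holds for all spherical laws. Section 3.1 contains the results on $\delta_*$ for finite $p$, and Section 3.2 the asymptotic results. Section 4 gives concluding remarks, and two technical proofs are deferred to the Appendix.

## 2 A distribution-free lower estimate for the difference of risks

We write $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$, and $R_\sigma(\theta,\delta)$ when $Z\sim N_p(0,\sigma^2I_p)$.

The argument of this section uses only curvature bounds. We therefore let $\theta$ range over a convex body $K$ with $C^2$ boundary, all of whose principal radii of curvature lie in $[m_0,m]$, where $0<m_0\le m<\infty$. The ball $\Theta(m)$ has $m_0=m$. Let $\delta_{\rm mle}$ be the projection onto $K$. For $x\notin K$, set
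$$t=\|x-\delta_{\rm mle}(x)\|,\quad n=\frac{x-\delta_{\rm mle}(x)}t,\quad y=n'(\delta_{\rm mle}(x)-\theta),\quad L=\|\delta_{\rm mle}(x)-\theta\|^2 .$$

We need two classical facts. First, $t$ is $C^2$ outside $K$, with gradient $n$. Its Hessian $Dn$ annihilates $n$, and its other eigenvalues are $1/(r_i+t)$, where the $r_i$ are the principal radii at $\delta_{\rm mle}(x)$ (see [8, §14.6]). Second, by Blaschke's rolling theorem [15, §3.2], $K$ lies in the ball of radius $m$ centered at $\delta_{\rm mle}(x)-mn$. Hence
$$(m_0+t)\,Dn\preceq I_p-nn',\qquad y^2\le L\le2my.\tag{2.1}$$

For a function $\epsilon\ge0$, define $\delta_\epsilon(x)=x$ on $K$ and $\delta_\epsilon(x)=\delta_{\rm mle}(x)-\epsilon(t)n$ outside $K$. Then
$$R(\theta,\delta_{\rm mle})-R(\theta,\delta_\epsilon)=E_\theta[2y\,\epsilon(t)-\epsilon^2(t)],\tag{2.2}$$
where, here and in the rest of this section, integrands are taken to be zero on $K$. Finally, let
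$$b(t)=\frac{m_0t^2}{t(t+2m-m_0)+6m(m_0+t)/(p-1)}.$$
For the ball, this becomes
$$b(t)=\frac{mt^2}{(m+t)\{t+6m/(p-1)\}}.\tag{2.3}$$

The next lemma takes the place of Stein's unbiased estimate of risk [17], which involves $\sigma$. As in Brandwein [3], we condition on $\|Z\|$. Curvature also enters the risk calculations of Kuriki and Takemura [12], who shrink towards a convex set with $\sigma$ known.

**Lemma 2.1.** *Let $\epsilon\ge0$ be continuous and bounded, with $\epsilon(t)/t^2$ bounded and nonincreasing on $(0,\infty)$. For every spherical law of $Z$ and every $\theta\in K$,*
$$E_\theta[\epsilon^2(t)]\le E_\theta\big[y\,\epsilon^2(t)/b(t)\big].$$

*Proof.* Both integrands are bounded. We may therefore assume that $X=\theta+s\omega$, with $s>0$ fixed and $\omega$ uniform on the unit sphere.

Put $\psi=\epsilon^2/t^4$ and $H(t)=t^3\psi(t)$. Replacing $\psi(t)$ by $j\int_t^{t+1/j}\psi$ and letting $j\to\infty$ at the end, we may assume that $\psi$ is $C^1$ on $[0,\infty)$. Since $\psi$ is nonincreasing, $H'\le3H/t$.

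The field $V=(m_0+t)H(t)n$, extended by zero on $K$, is $C^1$. By (2.1),
$$DV=\{H+(m_0+t)H'\}nn'+(m_0+t)H\,Dn\ \preceq\ (m_0+t)H'nn'+HI_p .$$
The divergence theorem on the sphere states that
$$E\operatorname{tr}\{(I_p-\omega\omega')DV\}=\frac{p-1}s\,E[\omega'V].$$
We have $s\,\omega'n=t+y$ and $s^2=t^2+2ty+L$, so that $s^2\{1-(\omega'n)^2\}=L-y^2$. Multiplying by $s^2/(p-1)$, we obtain
$$0\le E\Big[\frac{m_0+t}{p-1}H'(L-y^2)+H\{s^2-(m_0+t)(t+y)\}\Big].$$
By (2.1) again, $H'(L-y^2)\le6myH/t$ and
$$s^2-(m_0+t)(t+y)=(t-m_0)y+L-m_0t\le(t+2m-m_0)y-m_0t .$$
It follows that
$$m_0E[tH]\le E\Big[yH\Big\{\frac{6m(m_0+t)}{(p-1)t}+t+2m-m_0\Big\}\Big]=m_0E[y\,tH/b].$$
Since $tH=\epsilon^2$, the proof is complete. □

The resulting dominance condition has the same form as Baranchik's [1] condition for improving on $X$.

**Corollary 2.1.** *Let $\epsilon$ be continuous, with $\epsilon(t)/t^2$ nonincreasing and $0\le\epsilon\le2b$. For every spherical law and every $\theta\in K$,*
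$$R(\theta,\delta_{\rm mle})-R(\theta,\delta_\epsilon)\ge E_\theta[y\,\epsilon\,(2-\epsilon/b)]\ge0 .$$
*The difference is positive if $P_\theta(X\notin K,\ 0<\epsilon(t)<2b(t))>0$. If $\epsilon\le b$, it is at least $E_\theta[\epsilon^2(t)]$.*

*Proof.* The first inequality follows from (2.2) and Lemma 2.1. By (2.1), $y>0$ unless $\delta_{\rm mle}(X)=\theta$. Outside $K$, this can happen only on one ray from $\theta$, which has probability zero since $p\ge2$. If $\epsilon\le b$, the lemma gives $E_\theta[\epsilon^2]\le E_\theta[y\epsilon]$, and the last assertion follows from (2.2). □

**Example 1.** For an ellipsoid with smallest and largest semi-axes $\alpha_1$ and $\alpha_2$, we may take $m_0=\alpha_1^2/\alpha_2$ and $m=\alpha_2^2/\alpha_1$. Since $b(t)\ge m_0/15$ for $t\ge m$, the choice $\epsilon=b$ gains at least $(m_0/15)^2P_\theta(t\ge m)$, in every dimension.

For the ball, take $\epsilon(t)=2b(t)\wedge(m-a(m+t))_+$ with $0\le a\le1$. Outside the ball, this is the truncated linear estimator $(a\|x\|\wedge m)x/\|x\|$ of [9], with its shrinkage capped at $2b$. The modified estimator is never worse than $\delta_{\rm mle}$, however badly $a$ is chosen.

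## 3 Analytical risk comparisons

From now on $K=\Theta(m)$, $r=\|X\|$ and $t=r-m$. We write $S_m$ for the boundary sphere and $\vartheta$ for a uniform point of $S_m$ independent of $Z$. We call an estimator $\delta(X)$ *safe* if
$$R_\sigma(\theta,\delta)\le R_\sigma(\theta,\delta_{\rm mle})\quad\text{for all }\theta\in\Theta(m)\text{ and all }\sigma>0 .$$
Projection onto $\Theta(m)$ never increases the loss. In proving lower bounds, we may thus restrict attention to estimators with values in $\Theta(m)$.

### 3.1 Finite $p$

We begin with the properties of the estimator (1.1).

**Lemma 3.1.** *Let $p\ge2$ and $\|x\|>m$.*

**(a)** $\delta_*(x)=E[\vartheta\,\|x-\vartheta\|^{-p-4}]\,\big/\,E[\|x-\vartheta\|^{-p-4}]$.

**(b)** $1\le P_{p+2}(w)/P_p(w)\le1+4/p$.

**(c)** *We have $\delta_*=\delta_{\epsilon_*}$, where $0<\epsilon_*<2b$. The function $\epsilon_*(t)/t^2$ is continuous and nonincreasing, with limit $(p-1)/(6m)$ at $0$.*

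*Proof.* See the Appendix. □

By part (a), outside the ball $\delta_*$ is the posterior mean in the normal model when $\theta$ is uniform on $S_m$ and $\sigma$ has the prior $\sigma^{-5}d\sigma$. Part (c) and Corollary 2.1 give the following at once.

**Theorem 3.1.** *For all $p\ge2$, $m>0$, $\theta\in\Theta(m)$ and every spherical law, $R(\theta,\delta_*)\le R(\theta,\delta_{\rm mle})$. The inequality is strict whenever $P_\theta(\|X\|>m)>0$.*

For the optimality results we need two simple facts. The first is a variant of the conditional risk decomposition of [13].

**Lemma 3.2.** **(a)** *Let $X=\vartheta+Z$ and $\xi=\vartheta'X/r$. For every spherical law and every estimator $\delta$,*
$$E\|\delta(X)-\vartheta\|^2=E[m^2-\xi^2]+E\|\delta(X)-\xi X/r\|^2 .$$

**(b)** *If $\delta$ is safe, then $\delta(x)=x$ for almost every $x\in\Theta(m)$.*

*Proof.* **(a)** The joint law of $(\vartheta,X)$ is orthogonally invariant, so $E[\vartheta\mid X,\xi]=\xi X/r$. Moreover, $\|\vartheta-\xi X/r\|^2=m^2-\xi^2$.

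**(b)** Let $\varphi_\sigma$ be the $N_p(0,\sigma^2I_p)$ density. Since $R_\sigma(\theta,\delta)\le R_\sigma(\theta,\delta_{\rm mle})\le p\sigma^2$,
$$\int_{\Theta(m)}\int_{\Theta(m)}\|\delta(x)-\theta\|^2\varphi_\sigma(x-\theta)\,d\theta\,dx\to0\quad\text{as }\sigma\to0 .$$
For $\|x\|<m$, the inner integral tends to $\|\delta(x)-x\|^2$. Fatou's lemma gives the result. □

We can now compare $\delta_*$ with estimators that know both the error law and the value of $\|\theta\|$.

**Theorem 3.2.** *Let $p\ge4$ and $m>0$. For every spherical law and every $\theta\in S_m$,*
$$R(\theta,\delta_*)\le\frac{p+3}{p-3}\ \inf_\delta\ \sup_{\tau\in S_m}R(\tau,\delta),$$
*where the infimum is over all estimators, including those that depend on the law of $Z$.*

*Proof.* By Lemma 3.2(a), the minimax risk on the right is at least $E[m^2-\xi^2]$. By invariance, this expectation may be computed with $\vartheta=\theta$ fixed. It suffices to compare it with $R(\theta,\delta_*)$ conditionally on $\|Z\|=s>0$.

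Put $U=\theta'Z/(ms)$. Then
$$r^2=m^2+s^2+2msU,\qquad\xi=\frac mr(m+sU),\qquad m^2-\xi^2=\frac{m^2s^2}{r^2}(1-U^2).$$
When $r>m$, write $\|\delta_*(X)\|=m(m+e)/r$. Lemma 3.1 gives $0\le e\le4m/p$ and $e\le t$. Also $t\le(r^2-m^2)/(2m)=sU+s^2/(2m)$. Therefore
$$|e-sU|\le s|U|+\min\Big\{\frac{s^2}{2m},\frac{4m}p\Big\}\le s\big(|U|+\sqrt{2/p}\,\big).$$
The loss of $\delta_*$ is $m^2-\xi^2+m^2(e-sU)^2/r^2$, so
$$\|\delta_*(X)-\theta\|^2\le\frac{m^2s^2}{r^2}\Big(1+U^2+\frac4p\Big).$$
This bound also holds when $r\le m$, since the loss is then $s^2$. The ratio of the two conditional expectations is thus at most $(1+\mu+4/p)/(1-\mu)$, where $\mu=E[U^2r^{-2}]/E[r^{-2}]$.

The variable $U$ is symmetric, with $U^2\sim{\rm Beta}(\frac12,\frac{p-1}2)$. Hence $E[r^{-2}\mid U^2=z]$ is proportional to $(1-\beta^2z)^{-1}$, where $\beta=2ms/(m^2+s^2)\le1$. So $\mu$ is the mean of a law whose density relative to ${\rm Beta}(\frac12,\frac{p-3}2)$ is proportional to $(1-z)/(1-\beta^2z)$. This function is nonincreasing, which gives $\mu\le1/(p-2)$. The ratio is then at most $\{p-1+4(p-2)/p\}/(p-3)$, which is less than $(p+3)/(p-3)$. □

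We turn to admissibility. The argument has two steps, in the manner of stepwise Bayes arguments [4]. Lemma 3.2(b) settles the inside of the ball, and the next lemma applies Blyth's method [2] to the outside.

**Lemma 3.3.** *Let $\delta$ take values in $\Theta(m)$, with $\delta(x)=x$ almost everywhere on $\Theta(m)$. Put $\Delta(\sigma)=E[R_\sigma(\vartheta,\delta)-R_\sigma(\vartheta,\delta_*)]$. For $0<\eta\le1$, the integral*
$$I(\eta)=\int_0^\infty\Delta(\sigma)\,\sigma^{\eta-5}\,d\sigma$$
*exists in $(-\infty,\infty]$. Moreover, $\liminf_{\eta\to0}I(\eta)\ge0$, with strict inequality unless $\delta=\delta_*$ almost everywhere.*

*Proof.* See the Appendix. □

**Theorem 3.3.** *Let $X\sim N_p(\theta,\sigma^2I_p)$, with $p\ge2$, $\theta\in\Theta(m)$ and $\sigma>0$ unknown.*

**(a)** *The estimator $\delta_*$ is admissible.*

**(b)** *Every safe estimator $\delta$ satisfies*
$$\liminf_{\sigma\to0}\ \inf_{\theta\in S_m}\frac{R_\sigma(\theta,\delta_{\rm mle})-R_\sigma(\theta,\delta)}{\sigma^4}\le\frac{(p-1)^2}{24m^2}.$$
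*For $\delta=\delta_*$, the limit exists and equality holds.*

*Proof.* **(a)** Suppose that $\delta$, with values in $\Theta(m)$, is at least as good as $\delta_*$ for all $(\theta,\sigma)$. By Theorem 3.1 it is safe, so Lemma 3.2(b) shows that Lemma 3.3 applies. Since $\Delta\le0$, we conclude that $\delta=\delta_*$ almost everywhere.

**(b)** Let $\theta\in S_m$ and $X=\theta+\sigma N$. Split $N$ into its coordinate $N_1$ along $\theta$ and the orthogonal part $N_\perp$. Outside the ball, $y=L/(2m)$, $t\le\sigma\|N\|$ and $L\le\sigma^2\|N\|^2$. As $\sigma\to0$, we have $t_+/\sigma\to(N_1)_+$, and $L/\sigma^2\to\|N_\perp\|^2$ on $\{N_1>0\}$. If $\epsilon(t)/t^2$ is bounded and tends to $\kappa$ at $0$, then (2.2) and dominated convergence give
$$\lim_{\sigma\to0}\frac{R_\sigma(\theta,\delta_{\rm mle})-R_\sigma(\theta,\delta_\epsilon)}{\sigma^4}=\frac{(p-1)\kappa}{2m}-\frac32\kappa^2.\tag{3.1}$$
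For $\delta_*$ we have $\kappa=(p-1)/(6m)$, and the limit is $(p-1)^2/(24m^2)$.

Suppose that a safe $\delta$ with values in $\Theta(m)$ violated the bound. Then $\Delta(\sigma)\le-\gamma\sigma^4$ on some interval $(0,\sigma_0]$, with $\gamma>0$. Since $\Delta$ is bounded, $I(\eta)\to-\infty$ as $\eta\to0$. This contradicts Lemma 3.3. □

**Example 2.** For $p=2$ and $m=1$, formula (1.1) reduces to
$$\delta_*(x)=\frac{3(\|x\|^2+1)}{\|x\|^4+4\|x\|^2+1}\,x,\qquad\|x\|>1 .$$
This estimator is admissible for normal errors of unknown variance. It improves on the projection onto the disc for all circularly symmetric errors, with no moment condition.

**Remark 1.** The limit (3.1) is negative when $\kappa>(p-1)/(3m)$. The constant $2$ in the condition $\epsilon\le2b$ of Corollary 2.1 therefore cannot be increased, for any $p\ge2$.

### 3.2 The exact degree of improvement for large $p$

We now take normal errors and use the asymptotic framework of [9], with the risk measured relative to that of $\delta_{\rm mle}$ as in Remark 2 of that paper. For $d>0$, let
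$$\Lambda_p(d,\delta)=\sup_{\theta\in\Theta(m)}\frac{R_\sigma(\theta,\delta)}{R_\sigma(\theta,\delta_{\rm mle})},\qquad\text{where }\sigma=\frac m{d\sqrt p}.$$
Thus $1-\Lambda_p(d,\delta)$ is the fraction of the risk that $\delta$ is guaranteed to save at this noise level.

With $b$ as in (2.3), let $\delta_\circ$ be the estimator $\delta_\epsilon$ with
$$\epsilon(t)=\operatorname{median}\{b(t),\ m/5,\ 2b(t)\}.$$
A median of nonincreasing functions is nonincreasing, so Corollary 2.1 applies. Hence $\delta_\circ$ is at least as good as $\delta_{\rm mle}$ for every spherical law, and strictly better for normal errors. It involves neither $\sigma$ nor $d$.

In the proofs we rescale so that $p\sigma^2=1$ and $m=d$. The limits below rest on the concentration of $\|X\|$ and $\theta'X$, an observation that goes back to Stein [16].

**Lemma 3.4.** *Let $\|\theta\|\to c\in[0,d]$ as $p\to\infty$. Put $v=\sqrt{1+c^2}$, $D=d-c^2/v$ and $\ell=c^2/v^2+D^2$, and suppose that $v>d$.*

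**(a)** *We have $R_\sigma(\theta,\delta_{\rm mle})\to\ell$. Suppose that the functions $\epsilon_p$ are uniformly bounded and converge locally uniformly on $(0,\infty)$ to a continuous function whose value at $v-d$ is $e$. Then*
$$\frac{R_\sigma(\theta,\delta_{\epsilon_p})}{R_\sigma(\theta,\delta_{\rm mle})}\to h(v)=1-\frac{e(2D-e)}\ell .$$

**(b)** *Let $d<1$ and $e=\lambda d(1-d/v)$, with $\lambda\in\{1,2\}$. On any closed subinterval of $[1,\sqrt{1+d^2}]$, the function $h$ is maximized at an endpoint. For $\lambda=1$, we have $h(1)=d^2$ and $h(\sqrt{1+d^2})=\Lambda_0(d)$. For $\lambda=2$, we have $h(1)=(2d-1)^2$.*

*Proof.* **(a)** In probability, $r\to v$ and $\xi=\theta'X/r\to c^2/v$. Outside the ball, $y=d-\xi$ and $L=\|\theta\|^2-\xi^2+y^2$. The claims follow from (2.2) and bounded convergence.

**(b)** Substituting $c^2=v^2-1$ gives
$$v^2\ell=v^4-2dv^3+(d^2-1)v^2+2dv,$$
$$v^2e(2D-e)=\lambda d(v-d)\{2dv-2v^2+2-\lambda d(v-d)\}.$$
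For $v\ge1>d$, their second derivatives are $12v(v-d)-2(1-d^2)>0$ and $\lambda d\{2(4-\lambda)d-12v\}<0$, respectively. Hence $v^2\{e(2D-e)-\kappa\ell\}$ is concave in $v$ for every $\kappa\ge0$.

Since $c\le d$, we have $e\le2D$ and so $h\le1$. Taking $\kappa$ to be the smaller endpoint value of $1-h$ proves the first claim. The stated values follow by substitution. □

**Theorem 3.4.** *Let $d>0$, and let $\Lambda(d)$ be given by (1.2).*

**(a)** *Every sequence of estimators $\delta_p$ satisfies $\liminf_{p\to\infty}\Lambda_p(d,\delta_p)\ge\Lambda_0(d)$. If each $\delta_p$ is safe, then $\liminf_{p\to\infty}\Lambda_p(d,\delta_p)\ge\Lambda(d)$. In both statements, $\delta_p$ may depend on $d$.*

**(b)** $\lim_{p\to\infty}\Lambda_p(d,\delta_\circ)=\Lambda(d)$.

**(c)** $\lim_{p\to\infty}\Lambda_p(d,\delta_*)=\max\{\Lambda_0(d),\ d^2\wedge1\}$.

*Proof.* **(a)** We may assume that $\delta_p$ takes values in $\Theta(d)$. Put $\beta=d/\sqrt{1+d^2}$. By Lemma 3.2(a), the maximum risk of $\delta_p$ on the boundary is at least $E[d^2-\xi^2]$, which tends to $d^2(1-\beta^2)$. The risk of $\delta_{\rm mle}$ is constant there and tends to $2d^2(1-\beta)$. The ratio of these limits is $\Lambda_0(d)$.

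Now let $\delta_p$ be safe. Put $\bar d=d\wedge1$ and fix $0<a<\bar d^{\,2}$. Take independent vectors $\tau\sim N_p(0,\frac apI_p)$ and $Z\sim N_p(0,\frac{1-a}pI_p)$, and let $X=\tau+Z$. Then $E[\tau\mid X]=aX$. Also $X\sim N_p(0,I_p/p)$, which is exactly the law of the data at $\theta=0$ and the noise level under study. Write $\|\cdot\|_2$ for the $L^2$ norm under this law.

Using safety at the smaller variance $(1-a)/p$, we get
$$\begin{aligned}\|\delta_p-aX\|_2^2-\|\delta_{\rm mle}-aX\|_2^2&=E\big[\|\delta_p(X)-\tau\|^2-\|\delta_{\rm mle}(X)-\tau\|^2\big]\\&\le E\big[(d+\|\tau\|)^2;\ \|\tau\|>d\big].\end{aligned}$$
The last term tends to zero, since $\|\tau\|^2\to a<d^2$ in $L^2$. Moreover, $\|aX\|_2=a$ and $\|\delta_{\rm mle}-aX\|_2\to\bar d-a$. The triangle inequality yields $\liminf\|\delta_p\|_2\ge2a-\bar d$.

Let $a\uparrow\bar d^{\,2}$. Since $\|\delta_{\rm mle}\|_2\to\bar d$, the lower limit of the risk ratio at $\theta=0$ is at least $(2\bar d-1)_+^2$.

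**(b), (c)** Both estimators are safe, so for $d\ge1$ both limits equal $1$ by part (a). Let $d<1$. Lemma 3.4(a) then applies whenever $\|\theta\|$ converges. By compactness, $\Lambda_p$ converges to the maximum of the corresponding $h$ over $[1,\sqrt{1+d^2}]$.

By (2.3) and Lemma 3.1(b), both $b(t)$ and $\epsilon_*(t)$ converge locally uniformly to $dt/(d+t)$. Thus $\delta_*$ corresponds to $\lambda=1$ in Lemma 3.4(b), which proves (c).

For $\delta_\circ$, put $u=d/v$. Then
$$e=\begin{cases}d(1-u)&\text{if }u\le0.8,\\ d/5&\text{if }0.8\le u\le0.9,\\ 2d(1-u)&\text{if }u\ge0.9.\end{cases}$$
In the middle range, $d=uv\ge0.8$, so $\Lambda_0(d)>3/4$. There we also have
$$\frac{c^2}{vd}\le\frac{v^2-d^2}{vd}=\frac1u-u\le0.45,\qquad\frac{c^2}{v^2d^2}=\frac{v^2-1}{u^2v^4}\le\frac1{4u^2}<0.4 .$$
So $z=D/d$ lies in $[0.55,1]$, and
$$1-h\ge\frac{0.4z-0.04}{0.4+z^2}\ge\frac14 .$$
The last step holds because $1.6z-0.56-z^2$ is concave and positive at $0.55$ and at $1$. Hence $h\le\Lambda_0(d)$ in the middle range.

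By Lemma 3.4(b), applied to the other two ranges, it remains to check $v=\sqrt{1+d^2}$ and $v=1$. At the first point $u<0.8$, so $h=\Lambda_0(d)$. At the second, $u=d$. If $d\ge0.9$, then $h(1)=(2d-1)^2$. If $d\le0.8$, then $h(1)=d^2$, which is at most $\Lambda_0(d)$ because $d^2-\Lambda_0(d)$ is convex and negative at $0$ and at $0.8$. Thus $h\le\Lambda(d)$ throughout, and part (a) gives equality in (b). □

**Remark 2.** Let $d_1\approx0.915$ and $d_2\approx0.960$ be the roots in $(1/2,1)$ of $d^2=\Lambda_0(d)$ and $(2d-1)^2=\Lambda_0(d)$. They are unique because $\Lambda_0$ is concave. Theorem 3.4 describes three regimes.

- For $d\le d_2$, ignorance of $\sigma$ costs nothing. The estimator $\delta_\circ$ matches the guarantee of Theorem 1.1(b), and so does $\delta_*$ for $d\le d_1$.
- For $d_2<d<1$, the best guaranteed saving of a safe estimator is $4d(1-d)$.
- For $d\ge1$, no safe estimator saves a fixed fraction of the risk throughout the ball.

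**Example 3.** At $d=1/2$, both $\delta_*$ and $\delta_\circ$ asymptotically save at least $27.6\%$ of the risk everywhere, and $75\%$ at the origin. No estimator that knows $\sigma$ has a better guarantee. At $d=0.98$, the best guarantee is $15.0\%$ with $\sigma$ known and $7.8\%$ for safe estimators.

## 4 Concluding remarks

Outside the ball, $\delta_*$ acts as though $\theta$ were on the boundary, and it attributes the remaining length of $X$ to noise. Lemma 2.1 shows that the resulting shrinkage is never harmful. In high dimensions, and for $d\le d_1$, it recovers the whole guaranteed gain available with $\sigma$ known.

Several questions are left open. We do not claim that $\delta_\circ$ is admissible, and we have no explicit admissible estimator attaining $\Lambda(d)$ for $d_1<d<1$. If an independent estimate of $\sigma^2$ is also observed, the dominance results and Theorem 3.2 remain valid. Theorem 3.3 and the bound for safe estimators in Theorem 3.4, however, are proved only when $X$ is the sole observation. Finally, Corollary 2.1 covers all convex bodies with the stated curvature bounds, but the admissibility and optimality results are specific to the ball.

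## 5 Appendix

By scaling, we take $m=1$. For $r=\|x\|>1$, let $A=\|x-\vartheta\|$, $\xi=\vartheta'x/r$ and $M_\nu(x)=E[A^{-\nu}]$. Write $E_\nu$ for expectation under the law of $\vartheta$ reweighted by $A^{-\nu}/M_\nu$. Note that $w=r^2-1=t(t+2)$ and
$$A^2=w+2-2r\xi=t^2+2r(1-\xi).\tag{5.1}$$

### Proof of Lemma 3.1

**(a)** The Poisson kernel of the unit ball integrates to one. Applying this at $x/r^2$ and using $A=r\|x/r^2-\vartheta\|$, we get $M_p=r^{2-p}/w$.

The Laplacian of $M_\nu$ is $\nu(\nu+2-p)M_{\nu+2}$. The Laplacian of $r^{2-p}F(w)$ is $r^{2-p}\{4(1+w)F''+(8-2p)F'\}$. Applying these formulas twice gives
$$M_{p+2}=r^{2-p}\,\frac{4+pw}{p\,w^3},\qquad M_{p+4}=r^{2-p}\,\frac{P_p(w)}{p(p+2)w^5}.\tag{5.2}$$
By (5.1),
$$2rE_{p+4}[\xi]=w+2-\frac{M_{p+2}}{M_{p+4}}=w+2-\frac{(p+2)w^2(4+pw)}{P_p(w)}=\frac{2P_{p+2}(w)}{P_p(w)}.$$
By symmetry $E_{p+4}[\vartheta]=E_{p+4}[\xi]\,x/r$, which is $\delta_*(x)$.

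**(b)** We have $P_{p+2}(w)-P_p(w)=24w+4(p+2)w^2$. Comparing coefficients shows that this lies between $0$ and $4P_p(w)/p$.

**(c)** Substituting $w=t(t+2)$ in $\epsilon_*=1-P_{p+2}/(rP_p)$ gives
$$\epsilon_*(t)=\frac{t^2Q(t)}{(1+t)P(t)},$$
where
$$\begin{aligned}Q(t)&=8(p-1)+(p+2)\{4(p-1)t+4(p-1)t^2+pt^3\},\\P(t)&=48+(p+2)\{24t+4(p+3)t^2+4pt^3+pt^4\}.\end{aligned}$$
The ratios of the coefficients of $Q(t)$ to those of $(1+t)P(t)$, in order of increasing degree, are
$$\frac{p-1}6,\quad\frac{(p-1)(p+2)}{6(p+4)},\quad\frac{p-1}{p+9},\quad\frac p{4(2p+3)},\quad0,\quad0 .$$
This sequence is nonincreasing for $p\ge2$. The two comparisons that are not immediate reduce to $(p-1)(p+6)\ge0$ and $(7p-12)(p+1)\ge0$. Now $\epsilon_*(t)/t^2$ is the mean of this sequence under a power series distribution, which has monotone likelihood ratio in $t$. It is therefore nonincreasing, with limit $(p-1)/6$ at $0$.

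By (2.3), the inequality $\epsilon_*<2b$ says that $2(p-1)P(t)-\{6+(p-1)t\}Q(t)$ is positive. This polynomial equals
$$48(p-1)+8(p-1)(2p+7)t+(p+2)\{4(p^2-1)t^2+2(p-2)(2p+1)t^3+p(p-1)t^4\},$$
which is positive for $p\ge2$ and $t\ge0$. □

### Proof of Lemma 3.3

Below, $C$ denotes constants that depend only on $p$. For $0\le\eta\le1$, put $\pi_\eta(d\sigma)=\sigma^{\eta-5}d\sigma$. Then
$$\int\varphi_\sigma(z)\,\pi_\eta(d\sigma)=c_\eta\|z\|^{-(p+4-\eta)},$$
with $c_\eta$ positive and continuous in $\eta$. For $r>1$, the corresponding posterior mean is $\delta^\eta(x)=E_{p+4-\eta}[\xi]\,x/r$, and $\delta^0=\delta_*$.

We first show that
$$\|\delta^\eta(x)-\delta_*(x)\|\le C\eta\,(t^2\wedge1).\tag{5.3}$$
For $\nu\in[p+3,p+4]$, we have $\frac{\partial}{\partial\nu}E_\nu[\xi]=\operatorname{Cov}_\nu(1-\xi,\log(A/t))$.

If $t\ge1$, then $0\le1-\xi\le2$ and $1\le A/t\le3$, so the covariance is bounded. If $t\le1$, we use $0\le1-\xi\le A^2/2$ and $0\le\log(A/t)\le A/t$, which follow from (5.1). The covariance is then at most $\frac12t^2E_\nu[(A/t)^3]$ in absolute value. Since $t/A\le1$, (5.2) gives
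$$E_\nu[(A/t)^3]=\frac{E[(t/A)^{\nu-3}]}{E[(t/A)^\nu]}\le\frac{M_p}{t^4M_{p+4}}=\frac{p(p+2)(t+2)^4}{P_p(w)}\le C .$$
This proves (5.3).

Next, take $X=\vartheta+Z$ with $Z\sim N_p(0,\sigma^2I_p)$, and let
$$J_\sigma(\delta)=E\big[\|\delta(X)-\xi X/r\|^2;\ r>1\big].$$
By Lemma 3.2(a), $\Delta(\sigma)=J_\sigma(\delta)-J_\sigma(\delta_*)$. On $\{r>1\}$ we have $t\le A=\|Z\|$ and
$$\|\delta_*(X)-\xi X/r\|=|1-\xi-\epsilon_*(t)|\le C(\|Z\|^2\wedge1).$$
Hence both $J_\sigma(\delta_*)$ and $E[t^4\wedge1;\ r>1]$ are at most $C(\sigma^4\wedge1)$. For $0<\eta\le1$, their $\pi_\eta$-integrals are at most $C/\eta$. In particular, $I(\eta)$ exists in $(-\infty,\infty]$.

By Tonelli's theorem,
$$\int J_\sigma(\delta)\,\pi_\eta(d\sigma)=c_\eta\int_{r>1}\big\{\|\delta-\delta^\eta\|^2+\operatorname{Var}_{p+4-\eta}(\xi)\big\}M_{p+4-\eta}\,dx .$$
The same formula holds for $\delta_*$, where all terms are finite. Subtracting,
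$$I(\eta)=c_\eta\int_{r>1}\|\delta-\delta^\eta\|^2M_{p+4-\eta}\,dx-c_\eta\int_{r>1}\|\delta_*-\delta^\eta\|^2M_{p+4-\eta}\,dx .$$
By (5.3), the subtracted term is at most
$$C\eta^2\int E[t^4\wedge1;\ r>1]\,\pi_\eta(d\sigma)\le C\eta .$$
Fatou's lemma now gives
$$\liminf_{\eta\to0}I(\eta)\ge c_0\int_{r>1}\|\delta-\delta_*\|^2M_{p+4}\,dx .$$
The right side is positive unless $\delta=\delta_*$ almost everywhere. □
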